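# On the Exact Effective Sample Size in Chernoff Bounds for Sampling without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many independent observations a sample of $m$ out of $N$ items is worth when Laplace transforms are compared. For U-statistics of order $r\le m<N$, uniformly over real kernels, the answer is exactly $\kappa=\log(1-m/N)/\log(1-r/N)$. This proves a conjecture of Ai, Chen, Kuželka and Wang. We also find the exact prefactor that any larger size requires. As an application, we give an upper confidence bound for the standard deviation of a bounded population, with the smallest possible coefficient of $\sqrt{\log(1/\delta)}$ for all $2\le m<N$. Its finite-population gain is only logarithmic. Consequently, the Serfling-type variance estimate sought by Bardenet and Maillard, and recently stated by Li, Zhu and Liu, fails at sampling fractions near one. For Hermitian matrix kernels we obtain an effective size of at least $(1-1/(2\log N))\kappa$.

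## 1 Introduction

Concentration inequalities for sampling without replacement are basic tools in survey sampling, transductive learning and subsampled algorithms. Such a sample never repeats an item, so it should be worth more than an independent sample of the same size. This paper asks how much more.

Earlier answers are of two kinds. Reduction inequalities compare the sample with independent draws [13, 2, 5, 1]. They retain the whole distribution of one observation, but gain nothing from the finiteness of the population. Serfling-type inequalities [18, 4, 3] use only the range or the variance, and multiply the variance proxy by roughly $1-m/N$. Li, Zhu and Liu [14] recently developed a general entropy-method inequality of the second kind. They applied it to sums, sample variances, U-statistics and suprema, and left sharper constants open.

Three questions remain. First, how large a finite-population gain can a reduction inequality have? An answer is conjectured in [1, Remark 2]. Second, does Serfling's factor extend to upper confidence bounds for the standard deviation? This was asked in [4, Section 5], and [14, Theorem 7] states that it does. Third, which populations prevent further improvement?

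### 1.1 Contributions and organization of the paper

**(1) General inequality (Section 2).** For $1\le r\le m<N$ and every $\theta>0$, we find the best constant in the comparison between the Laplace transform of a real U-statistic and that of an average of $\theta$ independent kernel values. The constant equals one exactly when $\theta\le\kappa$, which proves the conjecture of [1].

**(2) Applications (Sections 3–6).** Section 3 treats sums. Section 4 gives the optimal variance estimate for bounded populations. It improves Theorem 7 of [14] when $m\le0.96N$ and shows that theorem to be false when $0.97N\le m<N$. Section 5 treats bounded U-statistics, and Section 6 treats matrix kernels with a slightly smaller effective size.

Section 7 gives the extremal examples and Section 8 concludes. The remaining proofs are in the Appendix.

## 2 A General Inequality

Fix integers $1\le r\le m<N$ and put $u=N-m$. Let $S$ be a uniform $m$-subset of $[N]=\{1,\dots,N\}$, and let $T$ be a uniform $r$-subset of $[N]$. A *kernel* is a real function $K$ on the $r$-subsets of $[N]$. Its U-statistic and mean are

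$$U=U(S)=\binom mr^{-1}\sum_{R\subseteq S,\ |R|=r}K(R),\qquad \mu=\mathbb EK(T)=\mathbb EU.$$

Write $p_j(k)=\binom kj/\binom Nj$ for the probability that a uniform $j$-subset lies in $[k]$.

**Definition 1.** *The effective sample size is*

$$\kappa=\kappa_r=\frac{\log(1-m/N)}{\log(1-r/N)}.$$

*The profile $\Lambda$ is the piecewise linear function through the points*

$$\big(-\log p_r(k),\,-\log p_m(k)\big),\qquad k=N,N-1,\dots,m,$$

*extended by $+\infty$ to the right of the last point.*

For an integer $\theta$, the exponential moment of an average of $\theta$ independent copies of $K(T)$ is $(\mathbb Ee^{K(T)/\theta})^\theta$. Our main result compares this with the exponential moment of $U$.

**Theorem 1.** *For every real $\theta>0$,*

$$\sup_K\ \frac{\mathbb Ee^{U}}{\big(\mathbb Ee^{K(T)/\theta}\big)^{\theta}}=\max_{m\le k\le N}\frac{p_m(k)}{p_r(k)^{\theta}}.$$

*The right side equals $1$ if and only if $\theta\le\kappa$. In particular, for every kernel and every $\lambda\in\mathbb R$,*

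$$\log\mathbb Ee^{\lambda\kappa(U-\mu)}\le\kappa\log\mathbb Ee^{\lambda(K(T)-\mu)}.\tag{1}$$

Theorem 1 follows from an entropy inequality. Let $\nu$ be any law on $m$-subsets. Draw a set from $\nu$, choose a uniform $j$-subset of it, and call the resulting law $\nu_j$. Let $D_j$ be the relative entropy of $\nu_j$ with respect to the uniform law on $j$-subsets of $[N]$.

**Theorem 2.** *The profile $\Lambda$ is convex, and every $\nu$ satisfies*

$$D_m\ge\Lambda(D_r)\ge\kappa D_r.$$

*For $r<m$, the first inequality is an equality if and only if $\nu$ is uniform on the $m$-subsets of some subset of $[N]$.*

Let $\mathrm{kl}(q\|\mu)$ denote the relative entropy between Bernoulli laws with means $q$ and $\mu$.

**Corollary 1.** *If $0\le K\le1$, $0<\mu<1$ and $0\le q\le\mu$, then*

$$\mathbb P\{U\le q\}\le e^{-\Lambda(\mathrm{kl}(q\|\mu))}\le e^{-\kappa\,\mathrm{kl}(q\|\mu)}.$$

*The same bounds hold for $\mathbb P\{U\ge q\}$ when $\mu\le q\le1$.*

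**Remark. Size of the gain.** For $r\ll N$ we have $\kappa\approx(N/r)\log(N/u)$, whereas Serfling's factor would suggest $(m/r)(N/u)$. Near exhaustion, the gain over $m/r$ is therefore $\log(N/u)$ rather than $N/u$.

### 2.1 Comparison with Known Concentration Inequalities

Hoeffding's reduction [13] gives (1) for $r=1$ with $m$ in place of $\kappa$. For general $r$, the size $\lfloor m/r\rfloor$ appears in [2, 5], and [5] proves it in the stronger sense of convex order. To our knowledge, the best earlier comparison of Laplace transforms is the following.

**Theorem 3 ([1, Corollary 3]).** *Inequality (1) holds with $m/r$ in place of $\kappa$.*

Its entropy form $D_m\ge(m/r)D_r$ is a case of the contraction theorem of Cryan, Guo and Mousa [9]. We have $\kappa>m/r$ whenever $r<m$, and the ratio is unbounded. Remark 2 of [1] conjectures (1), written there as a product inequality.

For $m=N-1$, the inequality $D_m\ge\kappa D_r$ is equivalent to Theorem 1.1 of Bristiel and Caputo [7]. When also $r=1$, it gives the contraction coefficient of the coloring channel found by Gu and Polyanskiy [11].

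### 2.2 Merits of the General Inequality

**(1) One kernel value suffices.** Any bound on the Laplace transform of $K(T)$ gives a Chernoff bound for $U$, with the exponent multiplied by $\kappa$. No estimate of the effect of swapping two items is needed.

**(2) The constant is exact.** For every $(N,m,r)$, Theorem 1 identifies the largest size that needs no prefactor, and the cost of exceeding it.

### 2.3 Technical Novelty and Comparison with [8]

We follow the plan of Chao and Yu's entropy proof of the Kruskal–Katona theorem in Lovász's form [8]. They reveal a random set in random order and show that successive conditional entropies satisfy $h_{j+1}\le\log(e^{h_j}-1)$. This yields a smooth curve through the vertices of $\Lambda$. Its initial slope is the number $\tilde\kappa$ of Section 6, which does not suffice for the conjecture. For example, when $(N,m,r)=(3,2,1)$ it is $2.5$, while $\kappa\approx2.71$.

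The new step, Lemma 2, replaces $\log(e^h-1)$ by its chords between the points $h=\log k$. Harremoës and Topsøe [12] proved a polygonal bound of a similar kind between entropy and collision probability. Our polygon maps vertices to vertices, so the bound can be iterated without loss.

## 3 Sums of Random Variables

Let $x_1,\dots,x_N$ be a real population with mean $\bar x$ and variance $\sigma^2=\frac1N\sum_i(x_i-\bar x)^2$. Let $\bar X_m$ be the mean of $m$ draws without replacement, and $\bar Y_n$ the mean of $n$ draws with replacement. Taking $r=1$, $K(\{i\})=\lambda x_i$ and $\theta=n$ in Theorem 1 gives the following.

**Theorem 4.** *The inequality $\mathbb Ee^{\lambda\bar X_m}\le\mathbb Ee^{\lambda\bar Y_n}$ holds for every population of size $N$ and every $\lambda$ if and only if*

$$N\big(1-(1-1/N)^n\big)\le m.$$

The left side is the expected number of distinct items among $n$ independent draws.

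**Discussion.** Theorem 4 compares an elementary symmetric mean with a power mean. Sharp comparisons between means have their own literature (see, for example, [21]). To our recollection the exponent for $m=2$ is known there, and we claim no priority for the case $r=1$.

## 4 Empirical Bernstein Inequality

In this section $2\le m<N$, and the population lies in $[b_1,b_2]$ with $\Delta=b_2-b_1>0$.

### 4.1 Variance Estimate

Let $\hat\sigma_m^2=\frac1{m-1}\sum_{i\in S}(x_i-\bar X_m)^2$. Its mean is $s^2=\frac N{N-1}\sigma^2$.

**Theorem 5.** *For every $t\ge0$,*

$$\mathbb P\{s-\hat\sigma_m\ge\Delta t\}\le\Big(1-\frac mN\Big)^{Nt^2}.\tag{2}$$

*Equality holds at $t=N^{-1/2}$ for the population $(b_2,b_1,\dots,b_1)$. Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sigma\le\sqrt{\frac{N-1}N}\left(\hat\sigma_m+\Delta\sqrt{v\log\frac1\delta}\right),\qquad v=\frac1{N\log(N/u)}.\tag{3}$$

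*For each $(N,m)$, no smaller $v$ is valid for all such populations and all $\delta$.*

**Discussion.** Since $v<1/m$, the deviation term in (3) is smaller by a factor of at least $\sqrt2$ than those of [16, Theorem 10] and [4, Lemma 4.1]. (The former concerns independent samples, and the latter normalizes the sample variance by $m$.)

Theorem 7 of [14] asserts (3) with $v=8u/(N(m-1))$. By Theorem 5, that assertion holds if and only if

$$8u\log(N/u)\ge m-1.$$

This condition holds strictly for $m\le0.96N$ and fails for $0.97N\le m<N$.

For a concrete failure, take the population $(1,0,\dots,0)$ with $N=100$, $m=99$ and $\delta=10^{-5}$. Then $s=0.1$, and the assertion implies $s\le\hat\sigma_m+0.097$ with probability at least $1-\delta$. But $\hat\sigma_m=0$ with probability $10^{-2}$.

The gap lies in Lemma 9 of [14]. Its use of $e^x-1\le2x$ is justified for Laplace parameters $\lambda\le1$, while the parameter eventually chosen can be of order $N/u$. Theorems 1 and 8 of [14] do not use that lemma.

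### 4.2 Empirical Bernstein Bound

The proofs of Theorems 9 and 10 of [14] rely on its Theorem 7, and (3) supplies a replacement. Put $\rho_m=(u+1)/N$ for $m\le N/2$, and $\rho_m=u(m+1)/(Nm)$ otherwise. Corollary 3.6 of [4] states that, with probability at least $1-2\delta$,

$$\bar X_m-\bar x\le\sigma\sqrt{\frac{2\rho_m\log(1/\delta)}m}+c_m\frac{\Delta\log(1/\delta)}m,$$

for an explicit $c_m\le\frac43+\frac1{\sqrt2}$. A union bound with (3) gives the next result.

**Theorem 6.** *For every $\delta\in(0,1)$, with probability at least $1-3\delta$,*

$$\bar X_m-\bar x\le\hat\sigma_m\sqrt{\frac{2\rho_m\log(1/\delta)}m}+\left(c_m+\sqrt{\frac{2\rho_m m}{N\log(N/u)}}\right)\frac{\Delta\log(1/\delta)}m.$$

## 5 U-Statistics

We return to general $r$ and write $\sigma_K^2=\operatorname{Var}K(T)$.

**Theorem 7.** *If $K$ takes values in an interval of length $\Delta>0$, then for every $t>0$,*

$$\mathbb P\{U-\mu\ge t\}\le\exp\left(-\kappa\max\left\{\frac{2t^2}{\Delta^2},\ \frac{t^2}{2\sigma_K^2+2\Delta t/3}\right\}\right).$$

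*The same bound holds for $\mathbb P\{\mu-U\ge t\}$.*

**Discussion.** Theorem 7 replaces the size $m/r$ of [1] by $\kappa$. For $N\ge3$ and $r\ge N/(4u)$, it implies both Theorems 11 and 12 of [14], whose variance proxies grow like $r^2$. When $ru/N$ is small, Serfling-type bounds can be better at moderate deviations. When $ru/N\to\infty$ and $r/N\to0$, Section 7 shows that our Hoeffding exponent is asymptotically within a factor $1.23$ of the best possible.

## 6 Extreme Eigenvalues of Random Matrices

For a Hermitian matrix kernel, the largest eigenvalue of $U$ is the supremum of the process $w\mapsto w^*Uw$ over unit vectors. Define

$$\tilde\kappa=\sum_{i=0}^{m-1}\frac1{N-i}\ \Big/\ \sum_{i=0}^{r-1}\frac1{N-i}.$$

**Theorem 8.** *We have $\tilde\kappa\ge\big(1-\frac1{2\log N}\big)\kappa$. If $K$ takes values in the $d\times d$ Hermitian matrices, then*

$$\mathbb E\operatorname{tr}e^{U}\le\operatorname{tr}\Big[\big(\mathbb Ee^{K(T)/\tilde\kappa}\big)^{\tilde\kappa}\Big].\tag{4}$$

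*If also $0\preceq K\preceq I$ and $\mu_-=\lambda_{\min}(\mathbb EK(T))\in(0,1)$, then for $0\le q\le\mu_-$,*

$$\mathbb P\{\lambda_{\min}(U)\le q\}\le d\,e^{-\tilde\kappa\,\mathrm{kl}(q\|\mu_-)}.$$

Applying this to $I-K$ bounds the largest eigenvalue.

**Discussion.** For $r=1$, the reduction of Gross and Nesme [10] gives matrix Chernoff bounds with size $m$. Theorem 8 replaces $m$ by $\sum_{i<m}N/(N-i)$, the expected number of independent draws needed to see $m$ distinct items. The same weights $N/(N-i)$ occur in the scalar confidence sequences of [20]. By Theorem 1, no size above $\kappa$ is possible in (4), even for $d=1$.

## 7 Optimality of the Rates

In each example, a few exceptional items are all missed by the sample. For $m\le k<N$, let $K_k(R)=\mathbf 1\{R\not\subseteq[k]\}$. Its mean and U-statistic satisfy

$$\mu=1-p_r(k),\qquad\mathbb P\{U=0\}=p_m(k).\tag{5}$$

**(i) Every vertex of the profile is attained.** By (5), $K_k$ gives equality in the first bound of Corollary 1 at $q=0$. The kernel $K_{N-1}$ gives equality in both bounds. Hence $\kappa$ cannot be increased in Corollary 1 for any $(N,m,r)$.

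**(ii) No Serfling-type variance estimate exists.** Let $m\ge2$ and $\delta<u/N$. Let $B$ be any function of the sampled values such that $\mathbb P\{s\le B\}\ge1-\delta$ for all populations in $[0,1]$. The population $(1,0,\dots,0)$ has $s=N^{-1/2}$ and produces the zero sample with probability $u/N>\delta$. Therefore

$$B(0,\dots,0)\ge N^{-1/2}.$$

Suppose now that $B=C\hat\sigma_m+\sqrt{v\log(C'/\delta)}$ is valid for all $\delta$, where $C'\ge1$. Letting $\delta\uparrow u/N$ gives

$$v\ge\frac1{N\log(C'N/u)}.$$

With $C'=1$, this proves the last claim of Theorem 5. Taking $u=1$ and $N\to\infty$ rules out $v=O((u/N)^\varepsilon/m)$ for every fixed $\varepsilon>0$ and all constants $C,C'$.

**(iii) The Hoeffding exponent is nearly optimal for large orders.** Let $r/N\to0$ and $ru/N\to\infty$. Suppose that $\mathbb P\{\mu-U\ge t\}\le e^{-2\theta t^2}$ for all $t>0$ and all kernels with values in $[0,1]$.

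Take $K_{N-j}$ with $j=\lfloor5N/(4r)\rfloor$, so that $j\to\infty$ and $j/u\to0$. Then

$$-\log(1-\mu)=-\sum_{i=0}^{j-1}\log\Big(1-\frac r{N-i}\Big)\to\frac54.$$

Since $\log(1+az)\le a\log(1+z)$ for $a\ge1$ and $z\ge0$,

$$-\log\mathbb P\{U=0\}=\sum_{i=0}^{j-1}\log\Big(1+\frac m{u-i}\Big)\le\frac{ju}{u-j}\log\frac Nu=\Big(\frac54+o(1)\Big)\kappa.$$

Choosing $t=\mu$ yields

$$\limsup\frac\theta\kappa\le\frac{5}{8(1-e^{-5/4})^2}<1.23.$$

## 8 Conclusion

For Laplace transforms of real U-statistics, a sample without replacement is worth exactly $\kappa$ independent kernel values in the worst case. The obstruction is a single exceptional item that the sample misses with probability $u/N$. The same example determines the optimal constant in the variance estimate.

**Limitation.** The size $\kappa$ is a worst case over all kernels and all deviations, so particular statistics can concentrate better. We do not know whether (4) holds with $\kappa$ in place of $\tilde\kappa$, and we do not treat upper tails of general suprema.

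## References

[1] J. Ai, Y. Chen, O. Kuželka, and Y. Wang. Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics. *arXiv:2611.10551*, 2026.

[2] J. Ai, O. Kuželka, and Y. Wang. Hoeffding and Bernstein inequalities for U-statistics without replacement. *Statistics & Probability Letters*, 187:109528, 2022.

[3] J. Ai, O. Kuželka, and Y. Wang. Hoeffding–Serfling inequality for U-statistics without replacement. *Journal of Theoretical Probability*, 36:390–408, 2023.

[4] R. Bardenet and O.-A. Maillard. Concentration inequalities for sampling without replacement. *Bernoulli*, 21(3):1361–1385, 2015.

[5] G. Blanc. Subsampling suffices for adaptive data analysis. *Journal of the ACM*, 72(1), 2025.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] A. Bristiel and P. Caputo. Entropy inequalities for random walks and permutations. *arXiv:2109.06009*, 2021.

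[8] T.-W. Chao and H.-H. H. Yu. Kruskal–Katona-type problems via the entropy method. *Journal of Combinatorial Theory, Series B*, 169, 2024.

[9] M. Cryan, H. Guo, and G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. *Annals of Probability*, 49(1), 2021.

[10] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. *arXiv:1001.2738*, 2010.

[11] Y. Gu and Y. Polyanskiy. Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems. *Communications in Mathematical Physics*, 404, 2023.

[12] P. Harremoës and F. Topsøe. Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Transactions on Information Theory*, 47(7), 2001.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

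[14] S. Li, B. Zhu, and Y. Liu. On concentration inequalities for sampling without replacement. *NeurIPS*, 2026.

[15] G. Lindblad. Expectations and entropy inequalities for finite quantum systems. *Communications in Mathematical Physics*, 39, 1974.

[16] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *Conference on Learning Theory*, 2009.

[17] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10, 1959.

[18] R. J. Serfling. Probability inequalities for the sum in sampling without replacement. *Annals of Statistics*, 2:39–48, 1974.

[19] J. A. Tropp. From joint convexity of quantum relative entropy to a concavity theorem of Lieb. *Proceedings of the American Mathematical Society*, 140(5), 2012.

[20] I. Waudby-Smith and A. Ramdas. Confidence sequences for sampling without replacement. *NeurIPS*, 2020.

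[21] J. Wen and W.-L. Wang. The optimization for the inequalities of power means. *Journal of Inequalities and Applications*, Article 46782, 2006.

## A Proofs for Section 2

We use the monotone form of l'Hôpital's rule: if $f$ and $g$ vanish at the same endpoint of an interval, $g'\ne0$ inside it, and $f'/g'$ is nondecreasing, then $f/g$ is nondecreasing. We write $H$ for Shannon entropy, with natural logarithms.

### A.1 Proof of Theorem 2

Step I solves an optimization problem on the simplex. Step II deduces an entropy bound for two distinct draws. Step III iterates that bound.

**Step I.** For $0<\gamma\le1$, put

$$\psi(z)=z\log(1-z)+\gamma z\log z,$$

with $\psi(0)=0$ and $\psi(1)=-\infty$. For a probability vector $q$, let $\Psi(q)=\sum_i\psi(q_i)$.

**Lemma 1.** *For $n\ge2$, every maximizer of $\Psi$ over probability vectors in $\mathbb R^n$ is uniform on its support, and that support has at least two points.*

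*Proof.* The maximum exists by upper semicontinuity. It is finite, so a maximizer is not a point mass.

If the support has two points, with masses $x$ and $y$, Jensen's inequality gives

$$\Psi(q)=\gamma\log(xy)+(1-\gamma)(x\log y+y\log x)\le\gamma\log(xy)+(1-\gamma)\log(2xy).$$

The right side is uniquely maximized at $x=y=1/2$, where equality holds.

Suppose the support has at least three points. At a maximizer, $\psi'$ takes a common value $\beta$ on the positive coordinates. The function

$$\psi''(z)=\frac\gamma z-\frac1{1-z}-\frac1{(1-z)^2}$$

is strictly decreasing, so these coordinates take at most two values. Assume they take two values $y<x$. By Rolle's theorem, $\psi''(y)>0>\psi''(x)$.

The value $y$ occurs only once, since otherwise moving a little mass between two copies would increase $\Psi$. Hence $x$ occurs at least twice, and $x<1/2$.

Let $\chi(z)=(1-z)(\psi'(z)-\beta)$. Up to an affine function, $\chi$ equals $(1-z)\log(1-z)+\gamma(1-z)\log z$. Thus

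$$\chi'''(z)=\frac1{(1-z)^2}+\gamma\Big(\frac2{z^3}+\frac1{z^2}\Big)>0.$$

So $\chi'$ is strictly convex. Its integral over $[y,x]$ is zero, because $\chi(y)=\chi(x)=0$. Comparing $\chi'$ with its chord gives

$$0<\chi'(y)+\chi'(x)=(1-y)\psi''(y)+(1-x)\psi''(x).$$

Since $1-y<2(1-x)$ and $\psi''(y)>0$, we obtain $2\psi''(y)+\psi''(x)>0$.

Now replace three coordinates $(y,x,x)$ by $(y+2\varepsilon,x-\varepsilon,x-\varepsilon)$. At $\varepsilon=0$, the first derivative of $\Psi$ vanishes and the second equals $4\psi''(y)+2\psi''(x)>0$. This contradicts maximality. □

**Step II.** Let $L:[1,\infty)\to[0,\infty)$ be the piecewise linear interpolation of $\log$ at the integers. Define $\phi$ on $[\log2,\infty)$ by

$$\phi(L(w))=L(w-1),\qquad w\ge2.$$

On $[\log k,\log(k+1)]$, the function $\phi$ is affine with slope $-\log(1-1/k)/\log(1+1/k)$. As $z$ grows, $-\log(1-z)/z$ increases and $\log(1+z)/z$ decreases. The slopes therefore decrease in $k$, from $\log2/\log(3/2)<2$ towards $1$. So $\phi$ is increasing and concave, with slopes in $(1,2)$.

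**Lemma 2.** *Let $X$ and $Y$ have the same law $q$ on a finite set, with $X\ne Y$ almost surely. Then $H(X)\ge\log2$ and*

$$H(Y\mid X)\le\phi(H(X)).$$

*Equality implies that $q$ is uniform on its support.*

*Proof.* The events $\{X=i\}$ and $\{Y=i\}$ are disjoint. So $q_i\le1/2$ for all $i$, and $H(X)\ge\log2$.

Let $1+\gamma$ be the slope of a linear piece of $\phi$ whose domain contains $H(X)$. Given $X=i$, compare the law of $Y$ with the probability vector $(q_j/(1-q_i))_{j\ne i}$. Nonnegativity of relative entropy gives

$$H(Y\mid X)\le\mathbb E\log\frac{1-q_X}{q_Y}=(1+\gamma)H(X)+\Psi(q).$$

At the uniform law on $k\ge2$ points, $\Psi$ equals $\phi(\log k)-(1+\gamma)\log k$. By concavity, $h\mapsto\phi(h)-(1+\gamma)h$ is maximized at $h=H(X)$. Lemma 1 therefore gives

$$\Psi(q)\le\max\Psi\le\phi(H(X))-(1+\gamma)H(X).$$

This proves the inequality. Equality forces $q$ to maximize $\Psi$, so $q$ is uniform on its support. □

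**Step III.** Draw a set from $\nu$ and list it in uniformly random order as $I_1,\dots,I_m$. Put $h_j=H(I_j\mid I_1,\dots,I_{j-1})$.

For $j<m$, conditionally on $I_1,\dots,I_{j-1}$, the variables $I_j$ and $I_{j+1}$ are distinct and have the same law. Lemma 2 and Jensen's inequality give $h_j\ge\log2$ and $h_{j+1}\le\phi(h_j)$.

Define real numbers $k_j$ by $h_j=L(k_j-j+1)$. Since $h_1\le\log N$ and $h_m\ge0$, these inequalities give

$$N\ge k_1\ge k_2\ge\dots\ge k_m\ge m.$$

For $w\in[m,N]$ and $i,j\le m$, set

$$a_i(w)=\log(N-i+1)-L(w-i+1),\qquad A_j(w)=\sum_{i=1}^ja_i(w).$$

Each $a_i$ is nonnegative, strictly decreasing, and affine between consecutive integers. At integers, $A_j(k)=-\log p_j(k)$. Hence $\Lambda(A_r(w))=A_m(w)$ throughout $[m,N]$.

The set $\{I_1,\dots,I_j\}$ has law $\nu_j$ and is listed in uniform order. The chain rule gives

$$D_j=\log\big(N(N-1)\cdots(N-j+1)\big)-H(I_1,\dots,I_j)=\sum_{i=1}^ja_i(k_i).$$

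In particular $0\le D_r\le A_r(k_r)$, so $D_r=A_r(w)$ for some $w\in[k_r,N]$. For $i>r$ we have $k_i\le w$. Therefore

$$D_m=D_r+\sum_{i=r+1}^ma_i(k_i)\ge A_r(w)+\sum_{i=r+1}^ma_i(w)=\Lambda(D_r).\tag{6}$$

For $m<k\le N$, the slope of $\Lambda$ between the vertices indexed by $k$ and $k-1$ is $\log(1-m/k)/\log(1-r/k)$. The function $\log(1-mz)/\log(1-rz)$ is nondecreasing on $(0,1/m)$, because the ratio of derivatives $\frac{m(1-rz)}{r(1-mz)}$ is nondecreasing. So $\Lambda$ is convex. It starts at the origin with slope $\kappa$, which gives $\Lambda(D_r)\ge\kappa D_r$.

Finally, let $r<m$ and suppose that (6) is an equality. Then $k_i=w$ for $i>r$, and hence $k_r=w$. The identity $D_r=A_r(w)$ then forces $k_i=w$ for all $i$. So $h_2=\phi(h_1)$, and by Lemma 2, $I_1$ is uniform on a set of some size $k$. It follows that $w=k$ and

$$H(I_1,\dots,I_m)=\log\big(k(k-1)\cdots(k-m+1)\big).$$

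Thus $\nu$ is uniform on the $m$-subsets of that set. Conversely, such a law has $D_j=-\log p_j(k)$ for all $j$, which gives equality. □

### A.2 Proof of Theorem 1

Let $\nu$ have density $e^U/\mathbb Ee^U$ with respect to the law of $S$. Then

$$\log\mathbb Ee^U=\mathbb E_\nu U-D_m=\mathbb E_{\nu_r}K-D_m.$$

The Gibbs variational inequality gives $\mathbb E_{\nu_r}K\le\theta\log\mathbb Ee^{K(T)/\theta}+\theta D_r$. By Theorem 2,

$$\log\mathbb Ee^U-\theta\log\mathbb Ee^{K(T)/\theta}\le\theta D_r-\Lambda(D_r)\le\max_{m\le k\le N}\log\frac{p_m(k)}{p_r(k)^\theta}.$$

The last step holds because a piecewise linear function attains its maximum at a vertex.

For the reverse inequality, take $K(R)=-M\,\mathbf 1\{R\not\subseteq[k]\}$ and let $M\to\infty$. Then $\mathbb Ee^U\to p_m(k)$ and $\mathbb Ee^{K(T)/\theta}\to p_r(k)$.

The term $k=N$ equals $1$. If $\theta\le\kappa$, no term exceeds $1$, because $\Lambda(z)\ge\kappa z$. If $\theta>\kappa$, the term $k=N-1$ equals $(1-r/N)^{\kappa-\theta}>1$. Applying the case $\theta=\kappa$ to the kernel $\lambda\kappa(K-\mu)$ gives (1). □

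### A.3 Proof of Corollary 1

Assume that $\{U\le q\}$ has positive probability, and let $\nu$ be the law of $S$ conditioned on it. Then $D_m=-\log\mathbb P\{U\le q\}$ and $\mathbb E_{\nu_r}K\le q$. Apply data processing to the channel that maps $R$ to a Bernoulli variable with mean $K(R)$. This gives

$$D_r\ge\mathrm{kl}(\mathbb E_{\nu_r}K\,\|\,\mu)\ge\mathrm{kl}(q\|\mu).$$

Theorem 2 and the monotonicity of $\Lambda$ prove the lower-tail bounds. For the upper tail, use $1-K$. □

## B Proofs for Section 4

Passing from a relative-entropy bound to a bound on square roots is a classical device of Okamoto [17]. Additional estimates are needed to keep the constant exact for finite $N$. Put

$$c(p)=\frac{-\log(1-p)}p,\qquad\eta(y)=y\log y-y+1.$$

The function $c$ is increasing on $(0,1)$.

**Lemma 3.** *The following inequalities hold.*

*(i) $\mathrm{kl}(py\|p)\ge p\,c(p)\,\eta(y)$ for $0<p<1$ and $0\le y\le1$.*

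*(ii) $\eta(z^2)\ge(1+z)(1-z)^2$ for $0\le z\le1$.*

*(iii) $\eta(2z^2)\ge(1-z)^2$ for $0\le z\le1/4$.*

*(iv) $c(2/N)\le\frac54\,c(1/(N-1))$ for $N\ge3$.*

*Proof.* (i) Let $f(y)=\mathrm{kl}(py\|p)$. Both $f$ and $\eta$ vanish at $1$, together with their first derivatives. The ratio $f''/\eta''=p/(1-py)$ is increasing. Two applications of the monotone l'Hôpital rule show that $f/\eta$ is nondecreasing on $[0,1)$. Its value at $0$ is $-\log(1-p)$.

(ii) The difference of the two sides is $z^2(2\log z+1/z-z)$. The bracket vanishes at $1$ and has derivative $-(1-1/z)^2\le0$.

(iii) The difference of the two sides is $z(2-g(z))$, where $g(z)=z(3-2\log(2z^2))$. On $(0,1/4]$ we have $g'(z)=-1-2\log(2z^2)>0$, and $g(1/4)=(3+2\log8)/4<2$.

(iv) Use the identity $c(\frac2N)=\frac12c(\frac1N)+\frac N{2(N-1)}c(\frac1{N-1})$, the monotonicity of $c$, and $\frac N{2(N-1)}\le\frac34$. □

**Proof of Theorem 5.**

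*Step 1 (Reduce to a U-statistic).* We may assume that $t>0$ and that the population is not constant. Shrinking $[b_1,b_2]$ to the actual range only enlarges the event in (2). After rescaling, we may therefore assume $\min_ix_i=0$, $\max_ix_i=1$ and $\Delta=1$. We may also assume $t\le s$, since otherwise the event is empty.

Take $r=2$ and $K(\{i,j\})=(x_i-x_j)^2$. Then $U=2\hat\sigma_m^2$ and $\mu=2s^2$. With $z=1-t/s\in[0,1)$, the event in (2) is $E=\{U\le z^2\mu\}$. Since $2t^2=\mu(1-z)^2$, inequality (2) is equivalent to

$$-\log\mathbb P(E)\ge\kappa_2\,c(2/N)\,\mu(1-z)^2.\tag{7}$$

*Step 2 (Bound two means).* Let $K'=\min\{1,2K\}$, with mean $\mu'$ and U-statistic $U'$. Among any three points of $[0,1]$, two are within distance $1/2$. As $N\ge3$, this gives $\mu\le\mu'<1$.

Fix one item of value $0$ and one of value $1$. This pair contributes $1$ to both $\sum K$ and $\sum K'$. For every other item $i$, its two pairs with the fixed items contribute $x_i^2+(1-x_i)^2\ge1/2$ to $\sum K$, and hence at least $1$ to $\sum K'$. Dividing by $\binom N2$ gives

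$$\mu\ge\frac1{N-1},\qquad\mu'\ge\frac2N.\tag{8}$$

*Step 3 (Apply Corollary 1).* Corollary 1 and Lemma 3(i)–(ii) give

$$-\log\mathbb P(E)\ge\kappa_2\,(1+z)\,c(\mu)\,\mu(1-z)^2.$$

If $\mu\ge2/N$, this implies (7) because $c$ is increasing. If $z\ge1/4$, it implies (7) by (8) and Lemma 3(iv).

It remains to treat $\mu<2/N$ and $z<1/4$. On $E$ we have $U'\le2U\le2z^2\mu'$. Apply Corollary 1 to $K'$, and then Lemma 3(i), Lemma 3(iii) and (8):

$$-\log\mathbb P(E)\ge\kappa_2\,c(\mu')\,\mu'\,\eta(2z^2)\ge\kappa_2\,c(2/N)\,\mu(1-z)^2.$$

This proves (2), and (3) follows by solving for $t$.

For the population $(b_2,b_1,\dots,b_1)$ we have $s=\Delta N^{-1/2}$. At $t=N^{-1/2}$, the event in (2) is $\{\hat\sigma_m=0\}$, which has probability $u/N$. So equality holds. The minimality of $v$ was proved in Section 7(ii). □

## C Proof for Section 5

By (1) and Markov's inequality, for $\lambda\ge0$,

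$$\log\mathbb P\{U-\mu\ge t\}\le\kappa\big(\log\mathbb Ee^{\lambda(K(T)-\mu)}-\lambda t\big).$$

We may assume $\sigma_K>0$. The logarithm on the right is at most $\lambda^2\Delta^2/8$. For $\lambda<3/\Delta$, it is also at most $\lambda^2\sigma_K^2/(2(1-\lambda\Delta/3))$ [6, Chapter 2]. Choosing $\lambda=4t/\Delta^2$ and $\lambda=t/(\sigma_K^2+\Delta t/3)$, respectively, proves the upper-tail bound of Theorem 7. For the lower tail, use $-K$. □

## D Proof for Section 6

For positive definite matrices, let $\mathcal D(A\|B)=\operatorname{tr}[A(\log A-\log B)]$. We use two standard facts. First, $\mathcal D$ is jointly convex [15]. Second, for Hermitian $G$ and positive definite $A$ of trace one,

$$\operatorname{tr}(AG)-\operatorname{tr}(A\log A)\le\log\operatorname{tr}e^G.\tag{9}$$

Deriving trace inequalities from joint convexity in this way follows [19]. Step 1 is a linearized matrix analogue of the argument of [8].

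*Step 1 (Compare entropies).* Let $Z=\mathbb E\operatorname{tr}e^U$ and $F_S=e^{U(S)}/Z$. For $|R|\le m$, let $F_R$ be the average of $F_S$ over the $m$-sets containing $R$. Let $e_j$ be the average of $\operatorname{tr}(F_R\log F_R)$ over $j$-sets.

Fix $R$ with $|R|=j\le m-2$, and fix $b\notin R$. Averaging over all $a\notin R$, including $a=b$, sends $F_{R\cup\{a,b\}}$ to $F_{R\cup\{b\}}$ and $F_{R\cup\{a\}}$ to $F_R$. By joint convexity,

$$\mathcal D(F_{R\cup\{b\}}\|F_R)\le\frac1{N-j}\sum_{a\notin R}\mathcal D(F_{R\cup\{a,b\}}\|F_{R\cup\{a\}}).$$

The term $a=b$ is zero. Averaging over $b$ and $R$ gives

$$(N-j)(e_{j+1}-e_j)\le(N-j-1)(e_{j+2}-e_{j+1}).$$

Thus $(e_j-e_0)/\sum_{i=0}^{j-1}(N-i)^{-1}$ is a weighted running average of a nondecreasing sequence, and is itself nondecreasing. Hence

$$e_m-e_0\ge\tilde\kappa(e_r-e_0).\tag{10}$$

*Step 2 (Pass to Laplace transforms).* Put $M=\mathbb Ee^{K(T)/\tilde\kappa}$. The definition of $F_S$ gives $\log Z=\mathbb E\operatorname{tr}(F_TK(T))-e_m$. Using (10), joint convexity and (9) in turn,

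$$\begin{aligned}\log Z&\le-\tilde\kappa\,\mathbb E\,\mathcal D\big(F_T\,\|\,e^{K(T)/\tilde\kappa}\big)+(\tilde\kappa-1)e_0\\&\le-\tilde\kappa\,\mathcal D(F_\emptyset\|M)+(\tilde\kappa-1)e_0\\&=\tilde\kappa\operatorname{tr}(F_\emptyset\log M)-\operatorname{tr}(F_\emptyset\log F_\emptyset)\ \le\ \log\operatorname{tr}M^{\tilde\kappa}.\end{aligned}$$

This is (4).

If $0\preceq K\preceq I$ and $\lambda\ge0$, then $e^{-\lambda K}\preceq I-(1-e^{-\lambda})K$. Markov's inequality and (4), applied to the kernel $-\lambda\tilde\kappa K$, give

$$\mathbb P\{\lambda_{\min}(U)\le q\}\le d\Big[e^{\lambda q}\big(1-\mu_-+\mu_-e^{-\lambda}\big)\Big]^{\tilde\kappa}.$$

The infimum of the bracket over $\lambda\ge0$ is $e^{-\mathrm{kl}(q\|\mu_-)}$.

*Step 3 (Compare $\tilde\kappa$ with $\kappa$).* The denominator of $\tilde\kappa$ is at most $-\log(1-r/N)$. By the trapezoid bound for the convex function $1/x$, its numerator is at least $\log(N/u)-\frac12(\frac1u-\frac1N)$. Put $w=N/u\in(1,N]$. Since $(w-1)/\log w$ is increasing,

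$$\frac{\tilde\kappa}\kappa\ge1-\frac{w-1}{2N\log w}\ge1-\frac1{2\log N}.$$

This completes the proof of Theorem 8. □
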